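# WHEN ESTIMATION GAIN PAYS FOR LEARNING: A TRICHOTOMY FOR PARTIAL REFERENCE QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that either acquires a whole reference gradient or skips it can compete with $K$ guidance–acquisition rules at a cost that does not grow with the horizon $T$. We determine how far this guarantee extends when the reference is a sum of separately priced pieces and each query selects a subset from a fixed menu. We consider unbiased rules that are bounded, additive in the pieces, and give every query at least a fixed probability. For a small enough probability floor and a large enough bound, every menu with at least two queries has one of three minimax regret rates in estimation error plus query cost:
$$\log K,\qquad T^{1/3}(\log K)^{2/3},\qquad \sqrt{T\log K}.$$
The rates are worst-case over prices and tight up to constants depending on the menu, floor and bound. Combinatorial tests on the menu decide which applies. All three occur with just two pieces. The lower bounds hold for every conditionally unbiased learner that chooses its query before seeing any current piece. In the middle class, conditional averaging is suboptimal under any weights, and an explicit control variate attains the optimal rate.

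## 1 INTRODUCTION

Expensive feedback often comes in parts. A batch gradient sums group gradients, and a multilevel estimate sums corrections of increasing fidelity. The implementation determines which parts can be requested together. It may allow a prefix, a batch of fixed size, or everything except one group.

Shared Residual Audited Optimization (SRAO; Anonymous, 2026) treats an indivisible reference. It averages $K$ unbiased rules conditional on the query outcome and proves that the variance removed by averaging offsets the cost of learning the weights. Its regret is $O(\log K)$, uniformly in the horizon and the query price. Conditional averaging reduces variance for any family of queries, so the same guarantee might be expected whenever every query has positive probability. *For which families of queries can estimation gain pay for learning?*

We answer this question for bounded additive rules with a probability floor. **The rate is determined by how the permitted queries overlap.** Two pieces already display all three possibilities.

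| Permitted queries | Minimax regret |
|---|---|
| Nothing, or both pieces | $\Theta(\log K)$ |
| Either piece, or both | $\Theta(T^{1/3}(\log K)^{2/3})$ |
| Nothing, either piece, or both | $\Theta(\sqrt{T\log K})$ |

The second row describes a choice between batch sizes one and two. Rules can then disagree about the batch size while returning the same estimate after every query. Averaging removes no variance, although their losses differ. A further correction reduces the regret from $\sqrt T$ to $T^{1/3}$, and no learner can improve that exponent.

With three or more pieces, another obstruction appears. Every pair in a group may be jointly observable while the group itself is not. Small differences in error then become hard to measure, and the regret returns to $\sqrt T$.

The main technical step is to show that no other obstruction exists. We arrange the queries in a binary tree and decompose the error difference between two rules along it. The decomposition gives both an observable score for each rule and a control variate that offsets the score's variance. Theorem 4.1 states the classification and its parameter range.

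## 2 Related Work

The closest result is the horizon-independent bound for SRAO (Anonymous, 2026, Theorem A.5). We retain its objective, fixed-rule comparator and conditional averaging. The use of a negative variance term to cancel a learning penalty also appears in van der Hoeven et al. (2022). Our additions are the classification over all menus, its lower bounds, and the tree correction.

Online variance reduction learns distributions over single samples (Borsos et al., 2018) or mixtures of distributions that may sample sets (Borsos et al., 2019). Those works bound regret against continuous classes of sampling distributions. Here the library is finite, each rule supplies its own estimator, and the learner may use any unbiased estimator. Appendix B discusses further connections.

## 3 Coordinating Rules with Partial Feedback

### 3.1 Menus and rules

There are $n$ pieces $x=(x_1,\ldots,x_n)$, each in the unit ball of a Euclidean space. The reference is $G(x)=\sum_i x_i$. A *menu* is a family $\mathcal F$ of $m\ge2$ subsets of $[n]$ whose union is $[n]$. Querying $S\in\mathcal F$ reveals $x_S$ and costs $c(S)=\sum_{i\in S}c_i$, where $c_i\ge0$.

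A *rule* consists of a distribution $\pi$ on $\mathcal F$ and measurable estimates $g_S$, each depending only on $x_S$, such that
$$\sum_S\pi_Sg_S(x)=G(x)\qquad\text{for every }x. \tag{1}$$
Its error and loss are
$$h(x)=\sum_S\pi_S\|g_S-G\|^2=\sum_S\pi_S\|g_S\|^2-\|G\|^2,\qquad \ell(x)=h(x)+\sum_S\pi_Sc(S). \tag{2}$$
For $n=1$, equation (1) forces the residual correction $g_\emptyset=P$, $g_{\{1\}}=P+(G-P)/p$, where $p=\pi_{\{1\}}$. The loss is then SRAO's objective $(p^{-1}-1)\|G-P\|^2+c_1p$.

A rule is *$(\varepsilon,B)$-regular* if, for every $S\in\mathcal F$,

- $\pi_S\ge\varepsilon$ and $\sup_x\|g_S(x)\|\le B$;
- $g_S$ is *additive*, meaning a constant plus a sum of functions of single pieces.

Additivity includes all affine estimators. An example is $\sum_iP_i+\sum_{i\in S}(x_i-P_i)/\pi(\mathcal F_i)$, where $P_i$ predicts $x_i$ and
$$\mathcal F_i=\{S\in\mathcal F:i\in S\}.$$
Unlike the floor in SRAO, our floor also applies to the empty query when it belongs to the menu.

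At round $t$, the learner sees the prices and $K$ regular rules. It chooses a rule of its own, draws $S_t$ from that rule's distribution, and observes $x_{t,S_t}$. **The learner's rule needs only to satisfy (1).** It may be nonadditive or unbounded, and it needs no floor. Its regret is
$$\operatorname{Reg}_T=\max_{a\le K}\ \mathbb E\sum_{t\le T}\big[\widehat\ell_t(x_t)-\ell_{t,a}(x_t)\big].$$

The minimax regret $\mathcal R^*$ is the infimum over learners of the supremum over deterministic sequences of pieces, prices and libraries. The learner knows $T,K,\varepsilon,B$ and $\mathcal F$. Our upper bounds also allow these sequences to depend on the history, provided prices are integrable and $S_t$ is independent of $x_t$ given the pre-query history $\mathcal H_t$.

Three properties of the menu determine the rate.

- It is *laminar* if any two families $\mathcal F_i,\mathcal F_j$ are nested or disjoint.
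- It *shatters a pair* if, for some $i\ne j$, the intersection $S\cap\{i,j\}$ takes all four possible values.
- It is *conformal* if a set of pieces lies in some query whenever each of its pairs does.

A laminar menu shatters no pair. It is also conformal, because pairwise intersecting families $\mathcal F_i$ then form a chain with a nonempty smallest member. Call a menu **type I** if it is laminar, and **type II** if it is conformal and shatters no pair but is not laminar. All other menus are **type III**.

### 3.2 Learning from the acquired pieces

Given weights $r$ on the library, the conditional average is
$$\bar\pi_S=\sum_ar_a\pi_{a,S},\qquad \bar g_S=\frac{\sum_ar_a\pi_{a,S}g_{a,S}}{\bar\pi_S}. \tag{3}$$
This is a regular rule whose query cost is the weighted average of the library's costs. Decomposing the variance within each query gives
$$\sum_ar_ah_a-\bar h=\sum_ar_aJ_a,\qquad J_a=\sum_S\pi_{a,S}\|g_{a,S}-\bar g_S\|^2. \tag{4}$$

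For types I and II, Lemma A.2 constructs scalar scores $f_{a,S}$ and vector corrections $\phi_{a,S}$ from rule $a$ and the average. Both are computable from $x_S$, and
$$\sum_Sf_{a,S}=h_a-\bar h,\qquad \sum_S\phi_{a,S}=0.$$
The first identity lets every query evaluate every rule without bias. The second lets the learner alter its estimate while preserving (1).

**Algorithm 1** Conditional averaging with a tree correction

**Require:** learning rate $\rho>0$ and correction weight $\tau\ge0$.

Set $\widehat L_0=0$. For $t=1,\ldots,T$:

1. Compute the known costs $\kappa_t(a)=\sum_S\pi_{t,a,S}c_t(S)$.
2. Set $r_{t,a}\propto\exp[-\rho(\widehat L_{t-1,a}+\kappa_t(a))]$ and form (3).
3. Draw $S\sim\bar\pi$ and acquire $x_{t,S}$.
4. Return $\widehat g_S=\bar g_S-\tau\sum_ar_{t,a}\phi_{a,S}/\bar\pi_S$.
5. Set $e_t(a)=f_{a,S}/\bar\pi_S$ and $\widehat L_t=\widehat L_{t-1}+\kappa_t+e_t$.

For type III, take $\tau=0$ and $f_{a,S}=\pi_{a,S}\|g_{a,S}\|^2$.

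## 4 Theory and mechanisms

### 4.1 The three rates

**Theorem 4.1 (Classification of query menus).** *Fix a menu, $0<\varepsilon\le1/(8m)$ and $B\ge8mn$. For all $K\ge2$ and $T\ge\log_2K$, the minimax regret against $(\varepsilon,B)$-regular rules satisfies*
$$\mathcal R^*\asymp\begin{cases}\log K&\text{for type I},\\ T^{1/3}(\log K)^{2/3}&\text{for type II},\\ \sqrt{T\log K}&\text{for type III}.\end{cases} \tag{5}$$
*The constants depend only on $m,n,\varepsilon,B$, and not on the dimension of the pieces. Algorithm 1 attains each rate.*

*Proof idea.* For types I and II, the second moment of a score is bounded by a multiple of $J_a+Z_a$, where $Z_a$ measures disagreement along the tree. Conditional averaging pays for $J_a$. The correction gains a multiple of $\tau Z_a$ and adds an error quadratic in $\tau$.

For type I, this added error is $O(\tau^2Z_a)$, so a constant learning rate suffices. For type II it is $O(\tau^2)$, which leaves regret of order $\tau^{-1}\log K+T\tau^2$. Type III uses the ordinary exponential-weights bound. Theorems A.3 and A.5 give the upper and lower bounds with explicit constants. □

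### 4.2 How overlap limits the gain

Every nonlaminar menu contains one of three patterns when restricted to a suitable set of pieces.

**A shattered pair makes the query correlation a separate decision.** Two rules can acquire each piece equally often while acquiring both with different probabilities. For independent signs, both rules are optimal in expectation. Their realized losses differ by a random walk, which forces regret $\sqrt T$.

**A pair with three outcomes leaves only a second-order gain.** Suppose the possible outcomes are $\{1\},\{2\},\{1,2\}$, and the pieces are signs that disagree with probability $\theta$. At a suitable price, the learner can gain only $O(\theta^2)$ per round over two batch-size rules. The better rule in hindsight gains order $\sqrt{T\theta}$ when $T\theta\gtrsim1$. Taking $\theta$ to be a small multiple of $T^{-1/3}$ gives the middle rate.

**A missing joint query hides the error.** Suppose all but one of $d\ge3$ pieces can be acquired, but all $d$ cannot. We construct rules that err only at one input. Every permitted query confuses that input with a common one. Its probability cannot be resolved below order $T^{-1/2}$, which again forces regret $\sqrt T$.

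The last two constructions choose prices as a function of the horizon. They rule out better guarantees that are uniform in prices, as SRAO's guarantee is.

Both the correction and the additivity assumption matter in the middle class.

**Proposition 4.2.** *Under the parameter conditions of Theorem 4.1:*

*(a) On every type II menu, a learner that always executes a conditional average (3) has worst-case regret $\Omega(\sqrt{T\log K})$, however it chooses the weights.*

*(b) There is a type II menu on five scalar pieces whose minimax regret becomes $\Theta(\sqrt{T\log K})$ if library rules need not be additive.*

## 5 Applications to common menus

The following classifications follow directly from the definitions.

| Menu | Type | Reason |
|---|---|---|
| Nested prefixes | I | The families $\mathcal F_i$ are nested |
| At most one piece | I | The families $\mathcal F_i$ are disjoint |
| Omit at most one of $n\ge2$ pieces | II | Each pair has three outcomes, and $[n]$ is permitted |
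| Windows $\{1,2\},\{2,3\},\{3,4\}$ | II | Conformal, too small to shatter a pair, and $\mathcal F_2,\mathcal F_3$ cross |
| Exactly $j$ pieces, $2\le j\le n-2$ | III | Every pair is shattered |
| Omit exactly one of $n\ge3$ pieces | III | Not conformal |

Consider a menu that retains SRAO's two options, $\emptyset$ and $[n]$. If it contains incomparable queries $S,S'$, then it shatters any pair $i\in S\setminus S'$, $j\in S'\setminus S$. Under the conditions of Theorem 4.1, **such a menu has horizon-independent regret exactly when its queries form a chain.** Otherwise its rate is $\sqrt{T\log K}$.

The rate is not monotone in the menu, because a new query changes both the learner's options and the library's. For $\{\{1,2\},\{1,3\},\{2,3\}\}$, the exponent of $T$ is $1/2$. Adding the full query lowers it to $1/3$. Adding the empty query as well restores $1/2$.

## 6 Conclusion

For regular rules in the stated parameter range, estimation gain can fully pay for learning exactly on laminar menus. On type II menus it lowers the regret to the cube-root rate, provided the learner goes beyond conditional averaging. On type III menus it cannot improve the worst-case square-root rate.

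We have not optimized the dependence on the menu size, floor or output bound. The classification also leaves open the rates at a fixed price vector, for nonadditive libraries on general type II menus, and for queries that adapt to pieces seen within the same round.

## REFERENCES

Anonymous. SRAO: Coordinating auxiliary guidance and feedback for efficient learning. Submission to ICLR 2027, 2026.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

C. Berge. *Hypergraphs: Combinatorics of Finite Sets*. North-Holland, 1989.

Z. Borsos, A. Krause, and K. Y. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.

Z. Borsos, S. Curi, K. Y. Levy, and A. Krause. Online variance reduction with mixtures. *ICML*, 2019.

P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.

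N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

F. Chen, S. Ge, J. Qian, and C. Harshaw. Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905, 2025.

C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.

V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations. I. *Annals of Mathematical Statistics*, 1965.

D. Gusfield. Efficient algorithms for inferring evolutionary trees. *Networks*, 1991.

W. M. Koolen, P. Grünwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NeurIPS*, 2016.

T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

T. Lattimore and C. Szepesvári. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. *ALT*, 2019.

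T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

G. Noarov, R. Fogliato, M. Bertran, and A. Roth. Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427, 2025.

A. Owen and Y. Zhou. Safe and effective importance sampling. *Journal of the American Statistical Association*, 2000.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification*, 2020.

D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. A regret-variance trade-off in online learning. *NeurIPS*, 2022.

**Guide to the appendix.** Appendix A.1 builds the tree, scores and corrections. Appendix A.2 proves the upper bounds, and Appendix A.3 proves the lower bounds and Proposition 4.2. Appendix B identifies the origins of the main ingredients.

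## A Mathematical analysis

### A.1 Estimation and tree geometry

A piece *fills* a subfamily of $\mathcal F$ if it belongs to every query in that subfamily. It *avoids* the subfamily if it belongs to none.

Consider a rooted binary tree whose leaves are the members of $\mathcal F$. Each of its $m-2$ nonroot internal nodes $v$ divides $\mathcal F$ into three nonempty *parts*. The parts $C_1,C_2$ are the leaves below its two children, and $C_3$ contains the rest. Let $M_v$ be the set of pieces that fill at least two parts.

**Lemma A.1 (A tree for the menu).** *For a type I or II menu, the tree can be chosen so that at every nonroot internal node $v$:*

1. *Every piece outside $M_v$ avoids two parts.*
2. *Some query $S_v\in\mathcal F$ contains $M_v$.*
3. *For type I, one pair of parts is filled by every piece of $M_v$.*

*Proof.* Fix $S_0\in\mathcal F$. Let $\mathcal C_i$ be whichever of $\mathcal F_i$ and its complement omits $S_0$. Any two $\mathcal C_i,\mathcal C_j$ are nested or disjoint. Otherwise their intersection, their two differences and $S_0$ would shatter $\{i,j\}$.

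The nonempty $\mathcal C_i$, together with the singletons and $\mathcal F$, therefore form a tree under inclusion. Refine it to a binary tree. At a node $v$, each $\mathcal C_i$ either lies within one part or contains $C_1\cup C_2$. In either case, the indicator of $i\in S$ is constant on the union of two parts. This proves (1).

Any two pieces of $M_v$ fill a common part and hence lie in a common query. Conformality gives (2).

For type I, the pairwise intersecting families $\mathcal F_i$, $i\in M_v$, form a chain. Its smallest member contains two parts, which proves (3). If $M_v$ is empty, any query and any pair of parts will do. □

**Lemma A.2 (Scores and matching corrections).** *Let the menu have type I or II. Let $(\pi,g)$ and $(\bar\pi,\bar g)$ be regular rules with errors $h,\bar h$, and put $J=\sum_S\pi_S\|g_S-\bar g_S\|^2$. There are functions $f_S,\phi_S$ of $x_S$ and nonnegative functions $Z,\Gamma$ of $x$ such that, for every $x$,*
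$$\sum_Sf_S=h-\bar h,\qquad \sum_S|f_S|\le8mB^2,\qquad \Big(\sum_S|f_S|\Big)^2\le16mB^2(J+Z), \tag{6}$$
$$\sum_S\phi_S=0,\qquad \sum_S\|\phi_S\|\le2\Gamma,\qquad \sum_S\langle\phi_S,\bar g_S\rangle\ge Z-\Gamma\sqrt J. \tag{7}$$
*Moreover, $\Gamma^2\le mZ$ for type I, and $\Gamma\le10mB$ for type II.*

*Proof.* Define
$$\delta_S=\pi_S-\bar\pi_S,\qquad w_S=\pi_S(g_S-\bar g_S),\qquad y_S=\pi_Sg_S-\bar\pi_S\bar g_S=\delta_S\bar g_S+w_S.$$
Unbiasedness, boundedness and Cauchy–Schwarz give
$$\sum_S\delta_S=0,\qquad\sum_Sy_S=0,\qquad\sum_S\|y_S\|\le2B,\qquad\sum_S\|w_S\|\le\sqrt J\le2B. \tag{8}$$

**Disagreement at a node.** Fix a nonroot internal node $v$ of the tree in Lemma A.1. Put
$$D_j=\sum_{S\in C_j}\delta_S,\qquad Y_j=\sum_{S\in C_j}y_S,\qquad D_*=\max_j|D_j|.$$
If $i\notin M_v$, two of the $Y_j$ do not depend on $x_i$. Neither does the third, since their sum is identically zero. The domain is a product, so all three depend only on $x_{M_v}$.

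When $D_*>0$, define
$$z_v=\frac{D_2Y_1-D_1Y_2}{D_*}=\frac{D_3Y_2-D_2Y_3}{D_*}=\frac{D_1Y_3-D_3Y_1}{D_*}. \tag{9}$$
The expressions agree because $\sum_jD_j=0$ and $\sum_jY_j=0$. When $D_*=0$, set $z_v=0$. By (8), $\|z_v\|\le2B$. Put $Z=\sum_v\|z_v\|^2$.

**Scores.** The function $\psi(u)=\min\{\|u\|,B\}^2$ is $2B$-Lipschitz. Set $\Psi(D,Y)=D\psi(Y/D)$ for $D\ne0$, and $\Psi(0,Y)=0$. Then $\Psi$ is $2B$-Lipschitz in $Y$, and
$$\Psi(-D,-Y)=-\Psi(D,Y),\qquad \Psi(D,Du)=D\psi(u).$$
Define leaf and node terms by
$$E_S=\pi_S\|g_S\|^2-\bar\pi_S\|\bar g_S\|^2-\Psi(\delta_S,y_S),\qquad F_v=\sum_{j=1}^3\Psi(D_j,Y_j).$$
The third summand of $F_v$ equals $-\Psi(D_1+D_2,Y_1+Y_2)$. The node terms therefore telescope up the tree. The terms left at the root's two children cancel by (8) and oddness. Hence $\sum_vF_v=\sum_S\Psi(\delta_S,y_S)$. Consequently,
$$f_S=E_S+\sum_{v:S_v=S}F_v$$
depends only on $x_S$, and $\sum_Sf_S=h-\bar h$ by (2).

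Since $\Psi(\delta_S,\delta_S\bar g_S)=\delta_S\|\bar g_S\|^2$,
$$|E_S|\le\pi_S\big|\|g_S\|^2-\|\bar g_S\|^2\big|+2B\|w_S\|\le4B\|w_S\|.$$
At a node with $D_*>0$, choose $j$ with $|D_j|=D_*$ and put $u=Y_j/D_j$. Equation (9) gives $\|Y_k-D_ku\|=\|z_v\|$ for both $k\ne j$. Since $\sum_k\Psi(D_k,D_ku)=0$, we obtain $|F_v|\le4B\|z_v\|$. If $D_*=0$, then $F_v=0$. Thus
$$\sum_S|f_S|\le4B\Big(\sqrt J+\sum_v\|z_v\|\Big).$$
The parenthesis has $m-1$ terms, each at most $2B$. This and Cauchy–Schwarz prove (6).

**Corrections.** Nodes with $D_*=0$ are omitted from this step. Index the pairs of parts by $p\in\{(1,2),(2,3),(3,1)\}$. We split $z_v=\sum_pz_v^p$ so that $z_v^p$ depends only on pieces filling both parts of $p$.

For type I, assign all of $z_v$ to the pair supplied by Lemma A.1(3).

For type II, assign each piece of $M_v$ to one pair that it fills. Let $x^p$ retain the pieces assigned to $p$ and set the others to zero. Put
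$$z_v^p(x)=z_v(x^p)-\tfrac23z_v(0).$$
Since $z_v$ is additive and depends only on $x_{M_v}$, these three functions sum to $z_v$. Each has norm at most $10B/3$.

Let $\Gamma=\sum_{v,p}\|z_v^p\|$. For type I, $\Gamma=\sum_v\|z_v\|$, so $\Gamma^2\le mZ$. For type II, $\Gamma\le10mB$.

For $p=(j,k)$, let $\gamma_{v,S}^p$ equal $D_k/D_*$ on $C_j$, equal $-D_j/D_*$ on $C_k$, and vanish on the remaining part. Then
$$|\gamma_{v,S}^p|\le1,\qquad\sum_S\gamma_{v,S}^p\delta_S=0,\qquad\sum_S\gamma_{v,S}^py_S=z_v. \tag{10}$$
Define
$$\phi_S=\delta_S\sum_{v,p}\gamma_{v,S}^pz_v^p.$$
If $\gamma_{v,S}^p\ne0$, then $S$ contains every piece on which $z_v^p$ depends. Thus $\phi_S$ depends only on $x_S$. The first two claims in (7) follow from (10) and $\sum_S|\delta_S|\le2$. Finally, $\delta_S\bar g_S=y_S-w_S$ gives
$$\sum_S\langle\phi_S,\bar g_S\rangle=\sum_{v,p}\Big\langle z_v^p,\ z_v-\sum_S\gamma_{v,S}^pw_S\Big\rangle\ge Z-\Gamma\sqrt J.\qquad\square$$

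The construction is explicit. After a query $S$, the learner can evaluate $f_S$ and $\phi_S$ by substituting zero for every unobserved piece.

### A.2 Learning from partial feedback

**Theorem A.3 (Upper bounds).** *Let $0<\varepsilon\le1/m$, $K\ge2$ and $T\ge\log K$. With the parameters given in the proof, Algorithm 1 satisfies the following bounds against $(\varepsilon,B)$-regular rules:*
$$\operatorname{Reg}_T\le\begin{cases}80m^2B^2\varepsilon^{-2}\log K&\text{for type I},\\ 64m^2B^2\varepsilon^{-1}T^{1/3}(\log K)^{2/3}&\text{for type II}.\end{cases}$$
*Its type III version satisfies $\operatorname{Reg}_T\le2B^2\sqrt{mT\log K}$ on every menu. Only the type II bound requires additivity.*

*Proof.* Put $W_t=\sum_a\exp(-\rho\widehat L_{t,a})$. The definition of $r_t$ gives
$$\frac{W_t}{W_{t-1}}=\frac{\sum_ar_{t,a}\exp(-\rho e_t(a))}{\sum_ar_{t,a}\exp(\rho\kappa_t(a))}.$$
Suppose $\rho e_t(a)\ge-1$ for all $t,a$. Apply $e^{-u}\le1-u+u^2$ to the numerator and Jensen's inequality to the denominator. Taking logarithms and summing yields, for every fixed $a^*$,
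$$\sum_t\langle r_t,\kappa_t+e_t\rangle-\widehat L_{T,a^*}\le\frac{\log K}{\rho}+\rho\sum_{t,a}r_{t,a}e_t(a)^2.$$
Given $\mathcal H_t$ and $x_t$, the mean of $e_t(a)$ is $h_{t,a}$ plus a term independent of $a$. Therefore
$$\mathbb E\sum_t\Big[\sum_ar_{t,a}\ell_{t,a}-\ell_{t,a^*}\Big]\le\frac{\log K}{\rho}+\rho\,\mathbb E\sum_{t,a}r_{t,a}e_t(a)^2. \tag{11}$$

In the type III version, the scores are nonnegative and
$$\sum_ar_a\mathbb E[e(a)^2\mid\mathcal H,x]\le B^4\sum_S\frac{\sum_ar_a\pi_{a,S}^2}{\bar\pi_S}\le mB^4.$$
By (4), the executed loss is at most $\sum_ar_a\ell_a$. Taking $\rho=B^{-2}\sqrt{\log K/(mT)}$ proves the square-root bound.

For types I and II, put $\Lambda=16mB^2/\varepsilon$ and $\rho=\tau/\Lambda$, where $0<\tau\le1/2$. Apply Lemma A.2 to each rule and the conditional average. Equation (6) gives
$$\rho|e(a)|\le\tau/2,\qquad \rho\,\mathbb E[e(a)^2\mid\mathcal H,x]\le\tau(J_a+Z_a). \tag{12}$$
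The corrected estimate is unbiased. Expand its second moment, and use (7) and convexity:
$$\begin{aligned}\widehat h-\bar h&=-2\tau\sum_ar_a\sum_S\langle\phi_{a,S},\bar g_S\rangle+\tau^2\sum_S\frac{\|\sum_ar_a\phi_{a,S}\|^2}{\bar\pi_S}\\ &\le\sum_ar_a\Big[-2\tau Z_a+2\tau\Gamma_a\sqrt{J_a}+\frac{4\tau^2\Gamma_a^2}{\varepsilon}\Big]\\ &\le\sum_ar_a\Big[-2\tau Z_a+\frac{J_a}{2}+\frac{5\tau^2\Gamma_a^2}{\varepsilon}\Big].\end{aligned} \tag{13}$$
The last line uses $2\tau\Gamma\sqrt J\le J/2+2\tau^2\Gamma^2$ and $\varepsilon\le1/2$.

By (4), $\widehat\ell=\sum_ar_a(\ell_a-J_a)+\widehat h-\bar h$. When (11)–(13) are combined, the coefficient of $J_a$ is $\tau-1/2\le0$. Hence
$$\operatorname{Reg}_T\le\frac{\Lambda\log K}{\tau}+\mathbb E\sum_{t,a}r_{t,a}\Big[\frac{5\tau^2\Gamma_{t,a}^2}{\varepsilon}-\tau Z_{t,a}\Big]. \tag{14}$$

For type I, take $\tau=\varepsilon/(5m)$. Every bracket is nonpositive, and the first term is the claimed bound.

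For type II, each bracket is at most $500m^2B^2\tau^2/\varepsilon$. Take $\tau=\frac14(\log K/T)^{1/3}$. Then (14) is at most $(64m+32m^2)B^2\varepsilon^{-1}T^{1/3}(\log K)^{2/3}$, which suffices because $m\ge2$.

Additivity entered only through the type II splitting in Lemma A.2. □

### A.3 Lower bounds and sharpness

All constructions use scalar pieces. In higher dimension, identify scalars with multiples of a fixed unit vector. The affine library rules below extend by the same formulas. Projecting the learner's estimate onto that line preserves unbiasedness on these inputs and cannot increase its loss.

**Lemma A.4 (Bayes loss of an unbiased rule).** *Let $x$ have a finitely supported distribution. For a real function $\lambda(x)$, put $\lambda_S=\mathbb E[\lambda\mid x_S]$. Every rule satisfies*
$$\mathbb E\ell=2\mathbb E[G\lambda]-\mathbb EG^2+\sum_S\pi_S\big[c(S)-\mathbb E\lambda_S^2+\mathbb E(g_S-\lambda_S)^2\big]. \tag{15}$$
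*In particular,*
$$\mathbb E\ell\ge\min_S\big[c(S)+\mathbb E\operatorname{Var}(G\mid x_S)\big]. \tag{16}$$

*Proof.* Since $g_S$ depends only on $x_S$, unbiasedness gives
$$\sum_S\pi_S\mathbb E[g_S\lambda_S]=\sum_S\pi_S\mathbb E[g_S\lambda]=\mathbb E[G\lambda].$$
Expanding the squares proves (15). Taking $\lambda=G$ and dropping the terms $\mathbb E(g_S-\lambda_S)^2$ proves (16). □

We also use Hölder's inequality in the form
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}. \tag{17}$$
For a sum of $N$ independent uniform signs, it gives $\mathbb E|W|\ge\sqrt{N/3}$.

**Theorem A.5 (Lower bounds).** *Under the conditions of Theorem 4.1, put $b=\lfloor\log_2K\rfloor$ and $N=\lfloor T/b\rfloor$. Then*
$$\mathcal R^*\ge\begin{cases}b&\text{for every menu},\\ bN^{1/3}/32&\text{for type II},\\ b\sqrt N/(1536n)&\text{for type III}.\end{cases}$$

*Proof.* We begin with two reductions.

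**Blocks.** Suppose a random $N$-round instance with two rules has the following property: every learner's expected loss exceeds the expected smaller cumulative rule loss by at least $\Delta$. Concatenate $b$ independent copies. Use a library containing all $2^b$ blockwise choices between the two rules, with duplicates to reach size $K$.

Earlier blocks give the learner only independent randomness. Its regret averaged over instances is therefore at least $b\Delta$, and some deterministic instance attains this value. Leftover rounds have zero pieces, zero prices and inverse-probability rules, whose loss is zero.

**Active pieces.** Each construction uses a set $Q$ of active pieces. All other pieces and their prices are zero. We specify estimates of $\sum_{i\in Q}x_i$ in terms of the *trace* $S\cap Q$, and assign probability at least $1/8$ to each listed class of traces. Divide that probability equally among the queries in the class, and add
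$$\sum_{j\in S\setminus Q}x_j/\pi(\mathcal F_j)$$
to the estimate. The resulting rule is unbiased on the whole domain and has floor $1/(8m)$. The active estimates below are affine and bounded by $3|Q|$. Each full estimate is thus bounded by $3|Q|+8m(n-|Q|)\le8mn$, so the rules are regular.

**Every menu.** Since $m\ge2$, some piece belongs to one query and not to another. Call it piece 1. Let $x_1$ be a uniform sign with price 4. Taking $\lambda=2x_1$ in (15) shows that every rule has expected loss at least 3.

The two library rules acquire this piece with probability $1/2$ and use $g_\emptyset=\pm1$, $g_{\{1\}}=2x_1\mp1$. The rule with the correct prediction has loss 2. One such round per block gives $\Delta\ge1$.

**Type II.** Failure of laminarity gives a pair, say $Q=\{1,2\}$, with traces $\{1\},\{2\},\{1,2\}$. The empty trace is absent because no pair is shattered.

Independently in each round, draw a uniform sign $x_1$ and an independent $\xi\sim\operatorname{Bernoulli}(\theta)$. Set $x_2=(1-2\xi)x_1$, and give both pieces price $4\theta$. Given either piece, the variance of $G$ is $4\theta(1-\theta)$. By (16), the learner's expected loss per round is at least
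$$\min\{8\theta,\ 4\theta+4\theta(1-\theta)\}=8\theta-4\theta^2.$$

Both library rules use the estimates $2x_1$, $2x_2$ and $x_1+x_2$ on the three traces. Their probabilities are $q/2,q/2,1-q$, with $q=1/2\pm1/4$. Their losses are
$$q(x_1-x_2)^2+4\theta(2-q)=8\theta+4q(\xi-\theta). \tag{18}$$
With $W=\sum_{t\le N}(\xi_t-\theta)$, the smaller cumulative loss is $8\theta N+2W-|W|$. Thus
$$\Delta\ge\mathbb E|W|-4N\theta^2.$$
Put $s=N\theta(1-\theta)$. Since $\mathbb EW^2=s$ and $\mathbb EW^4\le s+3s^2$, equation (17) gives $\mathbb E|W|\ge s/\sqrt{1+3s}$.

Choose $\theta=N^{-1/3}/16$. Then $s\ge15N^{2/3}/256$ and $1+3s\le19N^{2/3}/16$. Therefore
$$\Delta\ge\Big(\frac{15}{64\sqrt{19}}-\frac1{64}\Big)N^{1/3}\ge\frac{N^{1/3}}{32}.$$

**Type III with a shattered pair.** In each round, let the pair consist of fresh independent uniform signs, each with price 4. For $\lambda=2G$, we have $c(S)=\mathbb E\lambda_S^2$ for every query. Equation (15) bounds the learner's expected loss below by 6.

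The library rules return $2\sum_{i\in S\cap Q}x_i$. They give probability $1/4\pm1/8$ to each of the empty and full traces, and $1/4\mp1/8$ to each singleton. Each piece has inclusion probability $1/2$, so both rules are unbiased. Substitution in (2) gives losses $6\pm x_1x_2$. Hence $\Delta\ge\sqrt{N/3}$.

**Type III without a shattered pair.** The menu is not conformal. Choose a minimal set $Q$ that lies in no query although each of its pairs does. Relabel it as $[d]$, where $d\ge3$.

By minimality, every $Q\setminus\{i\}$ is a trace. A trace omitting both $i$ and $j$ would, together with these, shatter $\{i,j\}$. So the traces are exactly the $d$ sets $Q\setminus\{i\}$.

Put $\alpha=(-1,1,\frac12,\ldots,\frac12)$, and let $x^{(i)}$ have value $\alpha_i$ at piece $i$ and zero elsewhere. Let $\mu_\theta$ give probability $\theta$ to zero and probability $\nu=(1-\theta)/d$ to each $x^{(i)}$. Set
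$$\beta=\frac1{96d\sqrt N},\qquad c_i=\beta\alpha_i^2,\qquad c_*=\sum_{i\le d}c_i.$$
A query omitting $i$ confuses only zero and $x^{(i)}$. Since $\theta+\nu\ge1/d$, it has
$$\mathbb E\operatorname{Var}(G\mid x_S)=\alpha_i^2\frac{\theta\nu}{\theta+\nu}\ge\alpha_i^2(\theta-d\theta^2).$$
By (16) and $\alpha_i^2\le1$, every rule has expected loss under $\mu_\theta$ at least
$$c_*-|\theta-\beta|-d\theta^2. \tag{19}$$

Draw a hidden uniform sign $\sigma$ for the block. Given $\sigma$, draw the rounds independently from $\mu_{\beta(1+\sigma)}$. Because $\mu_\theta$ is affine in $\theta$, the law of $x_t$ given $\mathcal H_t$ is $\mu_{\theta_t}$, where
$$\theta_t=\beta(1+\mathbb E[\sigma\mid\mathcal H_t])\le2\beta.$$

Every query has $d$ possible observations. They are uniform when $\sigma=-1$. When $\sigma=1$, their law mixes the uniform distribution with a point mass of weight $2\beta$. The chi-squared divergence of this law from the uniform one is $4\beta^2(d-1)$, which also bounds the relative entropy. The chain rule and Pinsker's inequality give
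$$\mathbb E\big|\mathbb E[\sigma\mid\mathcal H_t]\big|=\operatorname{TV}\big(\mathcal L(\mathcal H_t\mid\sigma=1),\mathcal L(\mathcal H_t\mid\sigma=-1)\big)\le\beta\sqrt{2dN}.$$
By (19), the learner's expected loss per round is at least $c_*-\beta^2\sqrt{2dN}-4d\beta^2$.

When piece $i$ is omitted, both library rules return
$$g_{Q\setminus\{i\}}=\sum_{j\le d}x_j+\alpha_i\Big(1-\sum_{j\le d}\frac{x_j}{\alpha_j}\Big).$$
The coefficient of $x_i$ is zero, so the estimate is observable. It is unbiased whenever the omission probabilities $q_i$ satisfy $\sum_iq_i\alpha_i=0$. Give the three classes $i=1$, $i=2$ and $i\ge3$ the probabilities
$$\Big(\frac38,\frac18,\frac12\Big)\qquad\text{or}\qquad\Big(\frac{11}{24},\frac38,\frac16\Big).$$
Both choices are unbiased. Their values of $s=\sum_iq_i\alpha_i^2$ are $5/8$ and $7/8$.

On the support of $\mu_\theta$, the loss of such a rule is $c_*+s(\mathbf 1\{x=0\}-\beta)$. The rule with $s=3/4-\sigma/8$ has expected loss $c_*-\beta/8$, and the better rule in hindsight does at least as well. Consequently,
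$$\Delta\ge N\beta\Big(\frac18-\beta\sqrt{2dN}-4d\beta\Big)\ge\frac{N\beta}{16}=\frac{\sqrt N}{1536d}.\qquad\square$$

Since $N\ge T/(2b)$ and $b\asymp\log K$, Theorems A.3 and A.5 prove Theorem 4.1.

*Proof of Proposition 4.2(a).* Use the type II construction with $\theta=1/2$. On these inputs, all library rules return the same estimate after each query. Any conditional average therefore has loss (18), with $q$ chosen independently of the current $\xi$. Its expected loss is $8\theta$. Thus $\Delta\ge\mathbb E|W|\ge\frac12\sqrt{N/3}$, and the block reduction applies. □

*Proof of Proposition 4.2(b).* Let the menu consist of $[5]$ and its five subsets of size four. It has type II. The upper bound follows from Theorem A.3.

For the lower bound, draw each round independently as follows. Let $(U_1,x_4)$ and $(U_2,x_5)$ be independent pairs of uniform signs, each pair having correlation $1/2$. With further independent uniform signs $R_1,R_2$ and $0<\zeta\le1/3$, set
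$$x_1=\zeta U_1R_1,\qquad x_2=\zeta U_2R_2,\qquad x_3=\zeta(R_1+2R_2).$$
The pair $(x_j,x_3)$ determines $U_j$. If either member is omitted, the conditional mean of $U_j$ is $x_{3+j}/2$.

Put $\lambda=\lambda^1+\lambda^2$, where $\lambda^j=(16x_{3+j}-2U_j)/13$. Then
$$\mathbb E[\lambda^j\mid x_S]=\begin{cases}15x_{3+j}/13&\text{if }S\text{ omits }j\text{ or }3,\\ 6U_j/13&\text{if }S\text{ omits }3+j,\\ \lambda^j&\text{otherwise}.\end{cases} \tag{20}$$
Extend these formulas to the whole domain by decoding $U_j$ as 1 whenever $(x_j,x_3)$ lies outside its support.

Define two query distributions. The full query and the omission of piece 3 each have probability $1/6\pm1/12$. The omissions of pieces 1 and 2 each have probability $1/6\mp1/12$. The other two queries each have probability $1/6$.

Under both distributions, the cases in (20) have probabilities $1/3,1/6,1/2$. Hence $\sum_S\pi_S\lambda_S=x_4+x_5$ identically. The estimates
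$$g_S=\lambda_S+\sum_{i\in S,\ i\le3}x_i/\pi(\mathcal F_i)$$
therefore define unbiased rules with floor $1/12$ and bound 7.

Choose prices $c_i=\mathbb E\lambda^2-\mathbb E\lambda_{[5]\setminus\{i\}}^2\ge0$. Then $c(S)-\mathbb E\lambda_S^2$ is constant on the menu. By (15), both library rules have expected loss within $O(\zeta^2)$ of the smallest possible value. Their realized losses differ by
$$\frac16\big(\lambda^2+\lambda_{[5]\setminus\{3\}}^2-\lambda_{[5]\setminus\{1\}}^2-\lambda_{[5]\setminus\{2\}}^2\big)+O(\zeta)=\frac{(x_4-2U_1)(x_5-2U_2)}{507}+O(\zeta).$$
The leading term is centered, bounded and never zero, and its law does not depend on $\zeta$. Equation (17) gives $\Delta\ge c\sqrt N-O(N\zeta)$ for an absolute $c>0$. Take $\zeta$ small enough and apply the block reduction. □

## B Related work

Choosing which quantities to evaluate together is central to multilevel best linear unbiased estimation (Schaden & Ullmann, 2020) and multiple-prediction-powered inference (Cowen-Breen et al., 2026). These methods allocate a budget across subsets using covariance information. Adaptive Neyman allocation studies variance regret for treatment probabilities (Noarov et al., 2025) and jointly learned predictors (Chen et al., 2025). Theorem 4.1 concerns how the family of permitted subsets determines the cost of competing with changing rules on arbitrary sequences.

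Lemma A.4 is a version of the Bayes argument of Godambe & Joshi (1965), written for dependent pieces and priced queries. In the shattered-pair construction, it reduces to their bound for independent pieces. Combining mixture sampling with control variates is also established (Owen & Zhou, 2000). The particular control variate in Lemma A.2 is designed so that its covariance with the estimate controls the variance of the learning scores.

Exponential weights and the block and random-walk arguments are standard (Cesa-Bianchi & Lugosi, 2006). Inserting known costs before the query follows SRAO and optimistic online learning (Rakhlin & Sridharan, 2013). The rate $T^{1/3}(\log K)^{2/3}$ also arises for stochastic experts under a Bernstein condition with exponent $1/2$ (Koolen et al., 2016). Here it is a worst-case rate with no distributional assumption.

The form of Theorem 4.1 is inspired by the classification of finite partial-monitoring games (Bartók et al., 2014; Lattimore & Szepesvári, 2019), whose exponents are $0,1/2,2/3$ and $1$. Lattimore (2022) obtains further exponents between $1/2$ and $1$ with infinitely many outcomes. Designing loss estimators together with the sampling distribution is the principle of Lattimore & Szepesvári (2020). Our learner also chooses an estimator from a continuous class, and the curvature of its error permits rates below $\sqrt T$.

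The tree in Lemma A.1 comes from the compatibility of binary splits (Buneman, 1971). Laminarity and the absence of a shattered pair are the rooted and unrooted conditions for a perfect phylogeny (Gusfield, 1991). Conformality is a standard hypergraph property (Berge, 1989), and the masks in Proposition 4.2(b) are ordinary two-share secret sharing. Our contribution is to show that these combinatorial conditions determine the minimax cost of learning among regular unbiased rules.
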